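# Measuring Information from Moments That Do Not Exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alghamdi and Calmon estimate differential entropy by inserting the first $2n$ moments of $m$ samples into the polynomial minimum mean-square error (PMMSE). They prove consistency when the source has a moment-generating function and $m\to\infty$ before $n\to\infty$. We study how far this extends to sources with a bounded density $p(x)\sim\kappa|x|^{-1-\nu}$, which have only finitely many moments. For these sources the sample moments act as a low-pass filter. If $n,m\to\infty$ and
$$\Gamma(1+1/\nu)\,n\left(\frac{\log m}{2\pi\kappa m}\right)^{1/\nu}\to\Omega,$$
then the empirical PMMSE converges in probability to the least error of an estimator with spectrum in $[-\Omega,\Omega]$. If also $n=o(\sqrt m)$, we identify the limit of the entropy estimate, which exceeds the entropy unless $\Omega=\infty$. For $\nu\ge2$, the estimate is consistent if and only if $(m/\log m)^{1/\nu}\ll n\ll\sqrt m$. For $\nu<2$, it diverges to $+\infty$ whenever $n=O(\sqrt m)$.

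## 1 Introduction

Let $\mathrm{pmmse}_n(X,t)$ be the least mean-square error in estimating $X$ by a polynomial of degree at most $n$ in $\sqrt tX+N$, where $N$ is an independent standard normal variable. Starting from the I-MMSE relation [3], Alghamdi and Calmon [1] define
$$h_n(X)=\frac12\int_0^\infty\Big(\mathrm{pmmse}_n(X,t)-\frac1{2\pi e+t}\Big)dt, \tag{1}$$
which depends only on the first $2n$ moments of $X$. Given i.i.d. samples $X_1,\dots,X_m$, they let $U$ be uniform on the samples and estimate the differential entropy $h(X)$ by $\widehat h_n=h_n(U)$. For continuous $X$ with a moment-generating function, they prove that almost surely
$$\lim_{n\to\infty}\lim_{m\to\infty}\widehat h_n=h(X).$$

Sample moments exist even when population moments do not, so $\widehat h_n$ can be computed for any source. We determine what it measures when the tails follow a power law, and how many moments it needs in order to recover the entropy.

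### 1.1 Overview of Main Results

Let $X$ have a bounded density with $p(x)\sim\kappa|x|^{-1-\nu}$ as $|x|\to\infty$, and let $n\to\infty$ with $m$. The relevant parameter is
$$\Omega_m:=\Gamma(1+1/\nu)\;n\left(\frac{\log m}{2\pi\kappa m}\right)^{1/\nu}. \tag{2}$$
Let $\mathrm{bmmse}_\Omega(X,t)$ be the least mean-square error in estimating $X$ by $g(X+N/\sqrt t)$, where $g$ has spectrum in $[-\Omega,\Omega]$. For $\Omega=\infty$ this is the MMSE. Our main result (Theorem 4) states that, for every $\nu>0$ and $t>0$,
$$\Omega_m\to\Omega\in[0,\infty]\quad\Longrightarrow\quad \mathrm{pmmse}_n(U,t)\to\mathrm{bmmse}_\Omega(X,t)\ \text{ in probability}.$$
The cutoff frequency is set by the extreme samples, about $\log m$ in number. The constant in (2) comes from an explicit solution of the potential-theoretic problem that they create.

The corresponding entropy functional is
$$h^\Omega(X):=h(X)+\frac12\int_0^\infty\big(\mathrm{bmmse}_\Omega(X,t)-\mathrm{mmse}(X,t)\big)\,dt. \tag{3}$$
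It strictly exceeds $h(X)$ for every finite $\Omega$. For $\nu\ge2$, Theorems 8 and 9 give the following limits.

| Degree | Limit of $\widehat h_n$ in probability |
|---|---|
| $n\ll(m/\log m)^{1/\nu}$ | $h_{\lceil\nu/2\rceil-1}(X)$ if $\nu>2$, and $+\infty$ if $\nu=2$ |
| $\Omega_m\to\Omega\in(0,\infty)$ | $h^\Omega(X)$ |
| $(m/\log m)^{1/\nu}\ll n\ll\sqrt m$ | $h(X)$ |
| $n\gg\sqrt m$ | $-\infty$ |

The third row is exactly the range of consistency. Thus the moment-generating function can be dispensed with, but the degree must then grow as a power of the sample size. In the first row, the sample moments without a population counterpart have no effect on the limit.

The range of consistency is nonempty even at $\nu=2$, where the variance is infinite. For example, Student's distribution with two degrees of freedom has $\Omega_m=n\sqrt{\log m/(8m)}$, and $n=\lfloor\sqrt m\,(\log m)^{-1/4}\rfloor$ is consistent.

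For $\nu<2$, the estimate tends to $+\infty$ if $n=O(\sqrt m)$ and to $-\infty$ if $n\gg\sqrt{m\log m}$. We do not describe the transition between these two regimes.

### 1.2 Related Literature

The closest work is [1], whose consistency and sample-complexity results hold the degree fixed as $m$ grows. Rates for the population PMMSE of certain compactly supported inputs appear in [1, 2]. The quantity $\psi_n$ used below is a rescaled moment bound on Fisher information of the kind studied by Jarrett [4].

Our lower bounds concern the estimator of [1]. The nearest-neighbor estimator is consistent for all the sources considered here [5]. One term in our analysis is an undersmoothed kernel estimate, as in Paninski and Yajima [6].

The growth of polynomials bounded on a finite set is studied in [7, 8, 9], and for random points in an interval in [10]. Appendix D.3 uses a device found in [9], which is to place zeros at the outermost points.

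Three further ideas are borrowed. Many small obstacles act in the limit as an absorption term, as in homogenization theory [11]. Polynomials converge through normal families to functions of exponential type, as in Lubinsky's approach to universality [12]. Functional equations for Mellin transforms can be solved with double gamma functions, as in Kuznetsov and Pardo [13]. We prove the forms that we need.

### 1.3 Paper Organization

Section 2 introduces the band-limited MMSE, and Section 3 computes the potential of the extreme samples. Section 4 proves the limit theorem for the PMMSE, which Section 5 applies to entropy estimation. Auxiliary results are proved in the appendices.

### 1.4 Notation

Expectations and norms of functions of $(U,N)$ are conditional on the samples. The density of $X+bN$ is $p_b$. The real polynomials of degree at most $n$ form $\mathscr P_n$, and $D(x,r)$ is a closed disc in $\mathbb C$.

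An event holds *w.h.p.* if its probability tends to $1$. In a statement that holds w.h.p., $o(1)$ denotes a quantity bounded in modulus by a deterministic null sequence. Such sequences, and the positive constants $c,C$, may depend on the law of $X$ and on fixed parameters. They do not depend on the polynomial or point under consideration. We write $a_m\ll b_m$ for $a_m=o(b_m)$.

### 1.5 Assumptions

Throughout, $\nu,\kappa>0$, and $X$ has a bounded density $p$ with $|x|^{1+\nu}p(x)\to\kappa$ as $x\to\pm\infty$. The degree $n=n_m$ is deterministic and tends to infinity. All results hold equally along subsequences of $m$.

## 2 The Band-Limited MMSE

**Definition.** For $0\le\Omega<\infty$, let $\mathscr B_\Omega$ consist of the entire functions $g$, real on $\mathbb R$, such that $|g(z)|\le C(1+|z|)^ke^{\Omega|\operatorname{Im}z|}$ for some $C$ and $k$. Let $\mathscr B_\infty$ consist of all real Borel functions. Set
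$$\mathrm{bmmse}_\Omega(X,t):=\inf_{g\in\mathscr B_\Omega}\mathbb E\big[(X-g(X+N/\sqrt t))^2\big].$$

By the Paley–Wiener–Schwartz theorem, $\mathscr B_\Omega$ for finite $\Omega$ is the set of real tempered distributions with spectrum in $[-\Omega,\Omega]$.

It is convenient to estimate the noise instead of the input. Put $b=t^{-1/2}$. For a random variable $V$ and a linear space $\mathscr G$ of functions, define
$$\psi_{\mathscr G}(V,b):=\sup\big\{\mathbb E[Ng(V+bN)]^2:\ g\in\mathscr G,\ \|g(V+bN)\|_2\le1\big\}.$$
Then $1-\psi_{\mathscr G}=\inf_{g\in\mathscr G}\|N-g(V+bN)\|_2^2$. We write $\psi_n$ when $\mathscr G=\mathscr P_n$ and $\psi^\Omega$ when $\mathscr G=\mathscr B_\Omega$. For $n\ge1$ both spaces contain the identity function, so
$$\mathrm{pmmse}_n=b^2(1-\psi_n),\qquad \mathrm{bmmse}_\Omega=b^2(1-\psi^\Omega). \tag{4}$$
Note that $1-\psi_1(V,b)=\operatorname{Var}V/(\operatorname{Var}V+b^2)$ when the variance is finite.

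**Proposition 1.** *Fix $b>0$.*

1. *For $0<\Omega\le\infty$, the supremum defining $\psi^\Omega(X,b)$ may be restricted to trigonometric polynomials with frequencies in $(-\Omega,\Omega)$.*
2. *We have $\psi^0(X,b)=\psi_{\lceil\nu/2\rceil-1}(X,b)$.*
3. *For $\Omega<\infty$, we have $\psi^\Omega(X,b)<\psi^\infty(X,b)$.*
4. *Almost surely, $\psi^\infty(U,b)\to\psi^\infty(X,b)$.*

*Proof.* See Appendix A. ∎

## 3 The Potential of the Extreme Samples

We begin with motivation, which the proofs do not use. Let $L$ be a scale beyond which about $\log m$ samples lie, and let $n\asymp L$. For a polynomial $q$ of degree $n$, the noise effectively spreads each sample over a distance of about $\sqrt n$. A zero placed at an isolated sample therefore lowers $\log|q|$ there by about $\ell=\frac12\log n$. If $\log|q(Ls)|\approx nu(s)$ between samples, then keeping $q$ bounded near a sample at $Ls$ takes about $nu(s)/\ell$ zeros. The density of zeros should thus be proportional to $u(s)|s|^{-1-\nu}$, where $u$ is itself the potential of the zeros.

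### 3.1 An Explicit Solution

**Lemma 2.** *There is an even probability density $\sigma\in L^2(\mathbb R)$ with $\int\big|\log|s|\big|\,\sigma(s)\,ds<\infty$ whose potential $u(z):=\int\log|1-z/s|\,\sigma(s)\,ds$ satisfies*
$$u(s)=\pi|s|^{1+\nu}\sigma(s)>0\qquad(s\in\mathbb R\setminus\{0\}) \tag{5}$$
*and*
$$\frac1\pi\int_{\mathbb R}\frac{u(s)}{s^2}\,ds=c_\nu:=\nu^{1/\nu}\,\Gamma(1+1/\nu). \tag{6}$$

*Proof.* Put $\gamma=(\nu-1)/2$. For $-1<\operatorname{Re}z<\nu$, let
$$\Lambda(z)=\int_0^\infty\frac{\cosh((z-\gamma)x)-\cosh(\gamma x)}{2x\cosh(x/2)\sinh(\nu x/2)}\,dx=\mathrm{p.v.}\!\int_{\mathbb R}\frac{(e^{zx}-1)\,e^{-\gamma x}\,dx}{4x\cosh(x/2)\sinh(\nu x/2)}.$$
This is a Lévy–Khintchine exponent. Its Lévy density is $O(x^{-2})$ at $0$, $O(e^{-\nu x})$ at $+\infty$, and $O(e^{-|x|})$ at $-\infty$. Hence some infinitely divisible $Z$ has $\mathbb E[e^{zZ}]=e^{\Lambda(z)}$ on the strip [14, Theorem 25.17].

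Let $E$ be an independent standard exponential variable, and let $S=\pm e^Z(\nu E)^{-1/\nu}$ with an independent fair sign. Then
$$M(z):=\mathbb E|S|^z=\nu^{-z/\nu}\,\Gamma(1-z/\nu)\,e^{\Lambda(z)}.$$
Because of the exponential factor, $S$ has a density $\sigma$ that is positive and continuous off $0$. The gamma factor makes $M$ integrable on vertical lines. Mellin inversion therefore gives $\sigma(s)\le C_a|s|^{-1-a}$ for every $a\in(-1,\nu)$, which proves the integrability claims.

For $0<r<1$, we have
$$\Lambda(\nu-r)-\Lambda(-r)=\int_0^\infty\frac{\sinh((\frac12-r)x)}{x\cosh(x/2)}\,dx=\log\cot\frac{\pi r}2.$$
The last equality holds because both sides vanish at $r=1/2$ and have derivative $-\pi/\sin\pi r$. It follows that $M(\nu-r)=r^{-1}\cot(\pi r/2)M(-r)$.

For real $s$, symmetry gives $u(s)=\frac12\mathbb E\log|1-s^2/S^2|$. Using the standard integral $\int_0^\infty\log|1-x^2|\,x^{-r-1}dx=(\pi/r)\cot(\pi r/2)$ and Fubini's theorem, we obtain
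$$\int_{\mathbb R}\frac{u(s)}{|s|^{1+r}}\,ds=\frac\pi r\cot\frac{\pi r}2\,M(-r)=\pi M(\nu-r)=\int_{\mathbb R}\frac{\pi|s|^{1+\nu}\sigma(s)}{|s|^{1+r}}\,ds.$$
Uniqueness of Mellin transforms and continuity yield (5). The left side of (6) is then $M(\nu-1)$, which equals $c_\nu$ because $\Lambda(\nu-1)=0$. ∎

We record some consequences. Since $\sigma\in L^2$ has a logarithmic moment, $u$ is uniformly continuous on $\mathbb C$ and $u(z)=\log(1+|z|)+O(1)$. Also $u(0)=0$ and $u(x+iy)\ge u(x)\ge0$, and $u$ is the Poisson integral of its values on $\mathbb R$. Finally,
$$\liminf_{y\downarrow0}\ \inf_{x\in\mathbb R}\ \frac{u(x+iy)}{y}\ge c_\nu. \tag{7}$$
Along sequences with $x\to0$, this follows from (6) and Fatou's lemma in the Poisson integral. Along sequences with $x$ bounded away from $0$, the ratio tends to infinity.

### 3.2 Approximation by the Samples

Fix a parameter $\theta>0$, which will eventually tend to $1$. Set
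$$\ell=\frac{\theta\log m}{2\nu},\qquad L=\Big(\frac{\pi\kappa m}{\ell}\Big)^{1/\nu},\qquad s_j=\frac{X_j}L,\qquad w_j=\frac{u(s_j)}\ell .$$
Let $J=\{j:|s_j|\ge1/\ell\}$, $\varepsilon=\ell^{-4-2\nu}$, and $F=-\int\log|s|\,\sigma(s)\,ds$. Define
$$\phi(z)=F+\sum_{j\in J}w_j\log\max(|z-s_j|,\varepsilon).$$

**Lemma 3.** *W.h.p., $|J|\le\ell^{2+\nu}$, every $|s_j|$ is at most $\ell^{2/\nu}$, the points $s_j$ with $j\in J$ are at least $2\varepsilon$ apart, $\sum_{j\in J}w_j=1+o(1)$, and*
$$\phi(z)=u(z)+o(1)\,(1+u(z))\qquad\text{for all }z\in\mathbb C.$$

*Proof.* See Appendix B. ∎

## 4 The Empirical PMMSE Converges to the Band-Limited MMSE

**Theorem 4.** *Under the assumptions of Section 1.5, suppose that $\Omega_m\to\Omega\in[0,\infty]$. Then, for every $t>0$,*
$$\mathrm{pmmse}_n(U,t)\to\mathrm{bmmse}_\Omega(X,t)\quad\text{in probability}.$$

We first show that polynomials of degree $n$ reproduce every frequency below $\Omega$. We then bound their growth, which excludes every frequency above $\Omega$.

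When $0<\Omega<\infty$, the definitions give
$$c_\nu\,n/L\to\theta^{1/\nu}\Omega,\qquad \tfrac12\log n\sim\ell/\theta. \tag{8}$$
In particular, if $\rho$ is $\sqrt n/L$ times a fixed power of $\log m$, then
$$w_j\log(\varepsilon/\rho)=(1/\theta+o(1))\,u(s_j). \tag{9}$$

### 4.1 Frequencies Below the Cutoff

**Proposition 5.** *Suppose $\Omega_m\to\Omega\in(0,\infty)$, and fix $0<\omega_0<\Omega$. W.h.p., for every $|\omega|\le\omega_0$ there is a complex polynomial $q$ of degree at most $n$ such that*
$$\big\|e^{i\omega(U+bN)}-q(U+bN)\big\|_2\le e^{-cn}\qquad\text{for all }0<b\le\log m.$$

*Proof.* Choose $\theta<1$ with $\omega_0<\theta^{1+1/\nu}\Omega$, put $k=\theta n$, and work on the event of Lemma 3. The polynomial
$$P(z)=e^{kF}\prod_{j\in J}(z-s_j)^{\lceil kw_j\rceil}$$
has degree $(\theta+o(1))n\le n$. Let $\widetilde P(z)$ be the same product with each $z-s_j$ replaced by $\max(|z-s_j|,\varepsilon)$. Rounding the exponents changes its logarithm by $O\big(|J|(\log\ell+\log(2+|z|))\big)$. Hence
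$$\log\widetilde P(z)=ku(z)+o(n)(1+u(z)). \tag{10}$$

*Step 1: $P$ is not large near the samples.* Let $\rho=\sqrt n\,(\log m)^2/L$ and $z\in D(s_j,\rho)$. If $j\notin J$, then $u(z)=o(1)$, so $\log|P(z)|\le o(n)$. If $j\in J$, then $|P(z)|\le\widetilde P(z)(\rho/\varepsilon)^{kw_j}$. Since $\theta<1$, (9) and (10) give
$$\log|P(z)|\le k(1-1/\theta)u(s_j)+o(n)(1+u(s_j))\le o(n).$$
This covers $z=(U+bN)/L$ whenever $|N|\le\sqrt n\log m$.

For larger $|N|$, we have $|P(z)|\le e^{Cn}|N|^n$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[N^{2n};\,|N|>\sqrt n\log m\big]\le2(2n)^ne^{-n(\log m)^2/4}.$$
As $\log n=O(\log m)$, we conclude that $\|P((U+bN)/L)\|_2\le e^{o(n)}$.

*Step 2: interpolation.* Let $Q$ be the Hermite interpolant of $e^{i\omega Lz}$ at the zeros of $P$. By (8), $\omega_0L/k$ tends to a limit smaller than $c_\nu$. By (7), there are fixed $y,\eta>0$ such that, for large $m$,
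$$\omega_0Ly\le(1-\eta)\,k\,u(\zeta)\qquad\text{whenever }|\operatorname{Im}\zeta|=y.$$
On these two lines $|P|=\widetilde P$, and $u$ is bounded away from $0$. So (10) gives $|e^{i\omega L\zeta}/P(\zeta)|\le e^{-cn(1+u(\zeta))}$ there.

For real $z$, Hermite's remainder formula reads
$$e^{i\omega Lz}-Q(z)=\frac{P(z)}{2\pi i}\int_{|\operatorname{Im}\zeta|=y}\frac{e^{i\omega L\zeta}}{P(\zeta)(\zeta-z)}\,d\zeta,$$
where the lines are oriented as the boundary of the strip. The vertical sides of the contour vanish at infinity because the exponential is bounded in the strip. Since $u(\zeta)=\log(1+|\zeta|)+O(1)$, the integral is $O(e^{-cn})$ uniformly in $z$. Take $q(x)=Q(x/L)$ and apply Step 1. ∎

### 4.2 Frequencies Above the Cutoff

Fix $b>0$. Call a nonzero $q\in\mathscr P_n$ *admissible* if $\|q(U+bN)\|_2\le1$, and set
$$\Psi(x)=\sup\{\log|q(x)|:\ q\text{ admissible}\}\ge0.$$

The orthonormal Hermite polynomials satisfy $H_k'=\sqrt kH_{k-1}$ and $|H_k(0)|\le1$. Taylor's formula therefore gives $|H_k(z)|\le e^{\sqrt k|z|}$. An admissible $q$ has $\|q(X_j+bN)\|_2^2\le m$ for each $j$, so its Hermite expansion yields
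$$|q(X_j+z)|\le\sqrt{m(n+1)}\;e^{\sqrt n|z|/b}\qquad(z\in\mathbb C). \tag{11}$$

The next lemma gives a bound with an unspecified constant, which is needed at scales smaller than $L$.

**Lemma 6.** *Suppose $\Omega_m\to\Omega\in(0,\infty)$. There is a function $f\ge0$ with $\int_{\mathbb R}f(s)s^{-2}ds<\infty$ such that, w.h.p., $\Psi(x)\le C(\log m+nf(x/L))$ for all real $x$.*

*Proof.* See Appendix C. ∎

**Proposition 7.** *Suppose $\Omega_m\to\Omega\in[0,\infty)$, and let $T=(\log m)^2$. W.h.p.,*
$$\frac1\pi\int_{|x|>T}\frac{\Psi(x)}{x^2}\,dx\le\Omega+o(1).$$

*Proof.* Since $\Psi$ increases with $n$, it suffices to treat $\Omega>0$. Fix $\theta>1$, work on the events of Lemmas 3 and 6, and put $\rho=\sqrt n/(L\log m)$. For admissible $q$, let $v(z)=n^{-1}\log|q(Lz)|$. By (11), $v\le o(1)$ on every disc $D(s_j,\rho)$.

Consider
$$\phi_0(z)=F+\sum_{j\in J}w_j\log|z-s_j|\le\phi(z),\qquad w=\sum_{j\in J}w_j.$$
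On the circle $|z-s_j|=\rho$ with $j\in J$, the other points indexed by $J$ are at distance at least $\varepsilon$. By (9) and Lemma 3, on this circle
$$\phi_0(z)=\phi(z)-w_j\log(\varepsilon/\rho)=(1-1/\theta)u(s_j)+o(1)(1+u(s_j))\ge-o(1).$$
Outside the discs indexed by $J$, the function $v-\phi_0/w$ is subharmonic, and it is bounded above near infinity. The maximum principle shows that it is at most $o(1)$ there. Both inside and outside the discs, we obtain
$$\Psi(Ls)\le n\big(u(s)+o(1)(1+u(s))\big)\qquad(s\in\mathbb R).$$

Combining this bound with Lemma 6 gives
$$\frac1\pi\int_{|x|>T}\frac{\Psi(x)}{x^2}dx\le\frac{C\log m}T+\frac n{\pi L}\int_{\mathbb R}\min\big\{Cf(s),\ u(s)+o(1)(1+u(s))\big\}\frac{ds}{s^2}.$$
By dominated convergence, (6) and (8), the right side is at most $\theta^{1/\nu}\Omega+o(1)$. Since $\theta>1$ was arbitrary, the result follows. ∎

### 4.3 Proof of Theorem 4

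By (4), we must show that $\psi_n(U,b)\to\psi^\Omega(X,b)$ in probability.

*Lower bound.* Let $0<\Omega<\infty$, and let $g$ be a real trigonometric polynomial with frequencies in $(-\Omega,\Omega)$. By the law of large numbers, $\mathbb E[Ng(U+bN)]$ and $\|g(U+bN)\|_2$ converge to their values for $X$. By Proposition 5, we may replace $g$ by an element of $\mathscr P_n$ with vanishing error. Proposition 1(1) then gives $\psi_n(U,b)\ge\psi^\Omega(X,b)-o(1)$ w.h.p.

The case $\Omega=\infty$ follows by monotonicity in $n$. For $\Omega=0$, apply the law of large numbers to a fixed polynomial of degree less than $\nu/2$, and use Proposition 1(2).

*Upper bound.* For $\Omega=\infty$, use Proposition 1(4). Now let $\Omega<\infty$.

The empirical distribution function converges uniformly at rate $O_P(m^{-1/2})$. By integration by parts, so does the density of $U+bN$. Since $p_b(x)\ge c|x+i|^{-1-\nu}$, w.h.p. every admissible $q$ satisfies
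$$\int_{-T}^T q(x)^2\,|x+i|^{-1-\nu}\,dx\le C.$$

For $\operatorname{Im}z>0$, the value $\log|q(z)|$ is at most the Poisson integral of $\log|q|$. On $|x|>T$, we bound this integral by Proposition 7. On $|x|\le T$, we use
$$\log|q(x)|\le\tfrac12\log\big(1+q(x)^2|x+i|^{-1-\nu}\big)+\tfrac{1+\nu}2\log|x+i|,$$
and apply Jensen's inequality to the first term. Since $q$ is real, we find that w.h.p.
$$|q(z)|\le\Big(1+\frac C{|\operatorname{Im}z|}\Big)^{1/2}(1+|z|)^{(1+\nu)/2}\,e^{(\Omega+o(1))|\operatorname{Im}z|}\qquad(|z|\le\sqrt T). \tag{12}$$

Every subsequence of $m$ has a further subsequence along which, almost surely, (12) holds eventually and the law of $U$ converges weakly to that of $X$. Fix such an outcome, and let $q_m$ be admissible and attain $\psi_n(U,b)$. The right side of (12) is locally integrable in the plane, so the mean value inequality shows that the $q_m$ form a normal family. Any limit $g$ satisfies (12) on $\mathbb C$ without the $o(1)$. Averaging over unit discs then gives $g\in\mathscr B_\Omega$.

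Along a subsequence converging to $g$, locally uniform convergence gives $\|g(X+bN)\|_2\le1$. It also gives
$$\mathbb E[Nq_m(U+bN)]\to\mathbb E[Ng(X+bN)].$$
Indeed, the contribution of the event $|U+bN|>R$ is at most $\mathbb E[N^2;|U+bN|>R]^{1/2}$, which is uniformly small for large $R$. Hence $\limsup\psi_n(U,b)\le\psi^\Omega(X,b)$ for this outcome, and the proof is complete. ∎

## 5 Application: Estimation of Differential Entropy from Heavy-Tailed Data

Recall $h^\Omega$ from (3).

**Theorem 8.** *Under the assumptions of Section 1.5, suppose that $n=o(\sqrt m)$ and $\Omega_m\to\Omega\in[0,\infty]$. Then $\widehat h_n\to h^\Omega(X)$ in probability. The limit exceeds $h(X)$ unless $\Omega=\infty$. Moreover, $h^0(X)=h_{\lceil\nu/2\rceil-1}(X)$ if $\nu>2$, and $h^0(X)=+\infty$ if $\nu\le2$.*

**Theorem 9.** *Under the assumptions of Section 1.5, the following hold, with convergence in probability.*

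1. *If $\nu\ge2$, then $\widehat h_n\to h(X)$ if and only if $(m/\log m)^{1/\nu}\ll n\ll\sqrt m$. If $\nu\ge 2$ and $n\gg\sqrt m$, then $\widehat h_n\to-\infty$.*
2. *If $\nu<2$, then $\widehat h_n\to+\infty$ when $n=O(\sqrt m)$, and $\widehat h_n\to-\infty$ when $n\gg\sqrt{m\log m}$.*

### 5.1 Setup for the Proofs

The I-MMSE relation [3] states that $I(V;\sqrt\tau V+N)=\frac12\int_0^\tau\mathrm{mmse}(V,t)\,dt$ for $V$ of finite variance. For $V=U$ and any $b_0>0$, it becomes
$$h(U+b_0N)=\tfrac12\log(2\pi eb_0^2)+\int_{b_0}^\infty\big(1-\psi^\infty(U,b)\big)\frac{db}b. \tag{13}$$
Similarly, (1) and (4) give
$$\widehat h_n=\int_0^\infty\Big(\frac{2\pi eb^2}{1+2\pi eb^2}-\psi_n(U,b)\Big)\frac{db}b.$$
Put $\beta=m^{-3/4}$ and $\Delta_m(b)=\psi^\infty(U,b)-\psi_n(U,b)\in[0,1]$. The two identities yield $\widehat h_n=G_m-W_m$, where
$$G_m=h(U+\beta N)+\int_\beta^\infty\Delta_m(b)\frac{db}b,\qquad W_m=\int_0^\beta\psi_n(U,b)\frac{db}b.$$
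The term $W_m$ measures how well polynomials resolve individual samples.

**Lemma 10.** *In probability, $h(U+\beta N)\to h(X)$, and $h(U+bN)\to h(X+bN)$ for each fixed $b\in(0,1]$. Also $h(X+bN)\to h(X)$ as $b\to0$.*

**Lemma 11.** *If $n=O(\sqrt m)$, then $W_m=o_P(1)+O_P(n^2/m)$.*

**Lemma 12.** *If $m^{1/3}\le n\le m^{2/3}$, then $W_m\ge cn^2/m$ w.h.p., where $c>0$ depends only on the law of $X$.*

These lemmas are proved in Appendix D.

### 5.2 Proof of Theorem 8

Let $\Delta(b)=\psi^\infty(X,b)-\psi^\Omega(X,b)$, so that $h^\Omega(X)=h(X)+\int_0^\infty\Delta(b)\,db/b$. The strict inequality follows from Proposition 1(3). The value of $h^0$ for $\nu>2$ follows from Proposition 1(2) and the I-MMSE formula for $h(X)$, which is (1) with the MMSE in place of the PMMSE [3].

If $\nu\le2$, then $\psi^0(X,b)=0$. The test function $\sin(y/b)$ shows that $\liminf_{b\to\infty}\psi^\infty(X,b)\ge1/e$. Hence $h^0(X)=+\infty$.

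By Lemma 11, it remains to prove that
$$G_m\to h^\Omega(X)\ \text{ in probability whenever } n=O(\sqrt m)\text{ and }\Omega_m\to\Omega. \tag{14}$$
By Theorem 4 and bounded convergence, $\int_\delta^B\Delta_m\,db/b\to\int_\delta^B\Delta\,db/b$ in probability for fixed $0<\delta<B$. If $\nu\le2$ and $\Omega=0$, this and Lemma 10 prove (14), because $\Delta_m\ge0$. That case includes all $\nu<2$. In the remaining cases, we show that both ends of the integral are negligible.

At the lower end, (13) and Lemma 10 give
$$\int_\beta^\delta\Delta_m(b)\frac{db}b\le h(U+\delta N)-h(U+\beta N)\to h(X+\delta N)-h(X),$$
which is small for small $\delta$.

At the upper end, $\Delta_m(b)\le1-\psi_1(U,b)\le b^{-2}\operatorname{Var}U$. This suffices for $\nu>2$.

Finally, let $\nu=2$ and $\Omega>0$. Truncating the samples at $m$ shows that $\operatorname{Var}U=O_P(\log m)$, so the range $b\ge\log m$ is negligible. For $B\le b\le\log m$, take $\omega=b^{-5/4}$. Then
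$$\Big\|\frac{\sin\omega(U+bN)}{\omega b}-N\Big\|_2\le\frac{\|\min(|U|,2/\omega)\|_2}b+\omega^2b^2\le(2\,\mathbb E|U|)^{1/2}\,b^{-3/8}+b^{-1/2}.$$
For large $B$, Proposition 5 applies to all these frequencies (with a smaller degree if $\Omega=\infty$). Since $\mathbb E|X|<\infty$, w.h.p. $\Delta_m(b)\le1-\psi_n(U,b)\le Cb^{-3/4}$ throughout $[B,\log m]$. This proves (14). ∎

### 5.3 Proof of Theorem 9

Let $\nu\ge2$. When $n=o(\sqrt m)$, Theorem 8, applied along subsequences, shows that consistency is equivalent to $\Omega_m\to\infty$.

Suppose instead that $n\ge\lambda\sqrt m$ along a subsequence, with $\lambda>0$. The degree $n'=\lceil\lambda\sqrt m\rceil$ has $\Omega=\infty$. By monotonicity in the degree, (14), and Lemma 12, w.h.p.
$$\widehat h_n\le\widehat h_{n'}\le h(X)-c\lambda^2+o(1).$$
This rules out consistency. If $n\gg\sqrt m$, then $\lambda$ is arbitrary and $\widehat h_n\to-\infty$.

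Now let $\nu<2$. If $n=O(\sqrt m)$, then $G_m\to+\infty$ by (14), while $W_m=O_P(1)$ by Lemma 11. If $n\gg\sqrt{m\log m}$, we may assume $n\le m^{2/3}$ by monotonicity. W.h.p. all samples are at most $m^{2/\nu}$ in modulus, so (13) and $\psi_n\ge\psi_1$ give
$$G_m\le\tfrac12\log\big(2\pi e(\operatorname{Var}U+\beta^2)\big)\le C\log m.$$
By Lemma 12, $W_m/\log m\to\infty$ in probability. ∎

## Appendix A: Proof of Proposition 1

Let $Y=X+bN$. Its density satisfies $p_b(y)\asymp(1+|y|)^{-1-\nu}$.

(1) Trigonometric polynomials are dense in $L^2(P_Y)$, which settles $\Omega=\infty$. Let $\Omega<\infty$, and let $g\in\mathscr B_\Omega\cap L^2(P_Y)$ have integer growth exponent $k$. Dilations are strongly continuous on $L^2(P_Y)$, so $g(ry)\to g(y)$ as $r\uparrow1$. By dominated convergence, $g(ry)$ is in turn the limit of
$$g(ry)\,\big(\sin(\eta y)/(\eta y)\big)^{k+1}$$
as $\eta\to0$. For small $\eta$, this function lies in $L^2(\mathbb R)$ and has exponential type less than $\Omega$. By the Paley–Wiener theorem, it is an absolutely convergent integral of exponentials with frequencies in $(-\Omega,\Omega)$. It therefore lies in their closed span.

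(2) By Liouville's theorem, $\mathscr B_0$ consists of the polynomials. A polynomial lies in $L^2(P_Y)$ exactly when its degree is less than $\nu/2$.

(3) The space $L^2(P_Y)$ embeds continuously in the tempered distributions, so $\mathscr B_\Omega\cap L^2(P_Y)$ is closed. Equality would thus force $\mathbb E[N\mid Y=y]=-bp_b'(y)/p_b(y)$ to be entire. The function $p_b$ is entire of order at most $2$, and it would then have no zeros. By Hadamard's theorem it would be Gaussian, which contradicts its tails.

(4) Let $\varphi_b$ be the density of $bN$, and let $\widehat p$ be that of $U+bN$. Then $\psi^\infty(U,b)=\int(b\widehat p\,')^2/\widehat p$. Almost surely the law of $U$ converges weakly, so the integrand converges pointwise. By the Cauchy–Schwarz inequality, it is dominated by $\mathbb E[b^{-2}(y-U)^2\varphi_b(y-U)]$. These dominating functions converge pointwise, and they and their limit all have integral $1$. The generalized dominated convergence theorem applies. ∎

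## Appendix B: Proof of Lemma 3

Uniformly on $|s|\ge1/\ell$, the points $s_j$ have intensity
$$mLp(Ls)=(1+o(1))\,\ell\,|s|^{-1-\nu}/\pi.$$
So the mean of $|J|$ is $O(\ell^{1+\nu})$, and the mean number of points beyond $\ell^{2/\nu}$ is $O(1/\ell)$. The mean number of pairs in $J$ closer than $2\varepsilon$ is $O(\ell^{1+\nu}\ell^{2+\nu}\varepsilon)=O(1/\ell)$. Markov's inequality gives the first three claims.

We may now restrict all sums to $1/\ell\le|s_j|\le\ell^{2/\nu}$. By (5), the measure $\sum_jw_j\delta_{s_j}$ has mean density $(1+o(1))\sigma$ on this range. As $\sigma\in L^2$ has a logarithmic moment, the mean of $\phi(z)$ is $u(z)+o(1)\log(2+|z|)$, uniformly in $z$. The mean of $\sum_jw_j$ is $1+o(1)$.

Fix $|z|\le2\ell^{2/\nu}$. Then $\phi(z)-F$ is a sum of $m$ independent terms. Each is bounded by $C(\log\ell)^2/\ell$, and their variances sum to at most $C(\log\ell)^3/\ell$. By Bernstein's inequality, the sum deviates from its mean by more than $\ell^{-1/4}$ with probability at most $2\exp(-c\sqrt\ell/(\log\ell)^3)$. The same holds for $\sum_jw_j$.

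When $\sum_jw_j\le2$, the function $\phi$ is $(2/\varepsilon)$-Lipschitz. A union bound over an $(\varepsilon/\ell)$-net, whose size is polynomial in $\ell$, proves the claim on $|z|\le2\ell^{2/\nu}$. Outside this disc, both $\phi(z)$ and $u(z)$ equal $(1+o(1))\log|z|$. ∎

## Appendix C: Proof of Lemma 6

We use the following fact here and in Appendix D.

**Lemma 13.** *Let $I$ be an interval, $K$ a positive integer and $\lambda>0$, with $m|I|\inf_Ip\ge4\lambda K$. With probability at least $1-(4e^{-\lambda})^K$, there are $K$ samples in $I$ at mutual distances at least $|I|/(4K)$.*

*Proof.* Split $I$ into $4K$ equal cells. If the conclusion fails, then some $K$ of the $2K$ even-numbered cells are empty. There are at most $4^K$ choices of these cells, and each choice is empty with probability at most $e^{-\lambda K}$. ∎

Let $q$ be admissible and put $v=\log|q|$. Recall that $n\asymp L$. By (11), $v\le B_0:=C\log m$ on each disc $D(X_j,1/n)$.

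*Step 1: a local contraction.* Let $K=\lceil\log m\rceil$. We fix a large $C_0$, and later a small $\delta<1$ with $C_0\delta^\nu\le1$. For integers $x$ with $|x|\le\delta L$, set
$$r=r(x)=C_0\big(1+L|x/L|^{1+\nu}\big)\le C_0+|x|.$$
For $x\ge0$, take $I=[x+r/2,\,x+r]$, and take the mirror image for $x<0$. The tail assumption and $mL^{-\nu}\asymp\log m$ give $m|I|\inf_Ip\ge cC_0K$ for large $m$, with $c$ independent of $C_0$. Choose $C_0$ so large that Lemma 13 allows a union bound over all $x$. Then w.h.p. every disc $D(x,r)$ contains samples $x_1,\dots,x_K$ at mutual distances at least $r/(8K)$.

Consider
$$g(z)=\frac1K\sum_{j=1}^K\log\frac{3r}{|z-x_j|}.$$
We have $g\le0$ on $|z-x|=4r$, and $g\ge\log(3/2)$ on $D(x,r)$. On each circle $|z-x_j|=1/n$,
$$g(z)\le\frac1K\Big(\log(3rn)+2\sum_{l=1}^K\log\frac{48K}l\Big)\le C_1,$$
where $C_1\ge1$ depends only on $\nu$.

Let $B=\max_{D(x,4r)}v^+$. Between the large circle and the small ones, the maximum principle gives $v\le B_0+B(1-g/C_1)$. With $c_1=\log(3/2)/C_1$, it follows that
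$$\max_{D(x,r)}v^+\le(1-c_1)\max_{D(x,4r)}v^++B_0. \tag{15}$$

*Step 2: large scales.* Take $x=\lfloor\delta L\rfloor$, so that $r\asymp L$. Since $\deg q\le n$,
$$v(z)\le\max_{D(x,r)}v^++n\log^+(|z-x|/r).$$
Inserting this bound in (15) gives $\max_{D(x,r)}v^+\le Cn$. Hence
$$v(z)\le C_\delta\,n\log(2+|z|/L)\qquad(z\in\mathbb C). \tag{16}$$

*Step 3: all scales.* Let $a=\min(\nu,1)/2$, and define
$$f(z)=\int_0^1\log|1-iz/\tau|\;\tau^a\,d\tau\quad(\operatorname{Im}z\ge0),\qquad f(\bar z)=f(z).$$
This function is $(1/a)$-Lipschitz and is the Poisson integral of its values on $\mathbb R$. For real $s$, we have $f(s)\asymp|s|^{1+a}$ when $|s|\le1$, and $f(s)\asymp\log(2+|s|)$ when $|s|\ge1$. In particular, $f(s)/s^2$ is integrable.

Put $H(z)=\log m+nf(z/L)$ and $A=\sup_{\mathbb R}v^+/H<\infty$. The Poisson inequality gives $v^+\le AH$ on $\mathbb C$.

Let $y$ be real with $|y|\le\delta L$, and let $x$ be $y$ rounded toward zero. For $z\in D(x,4r)$,
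$$H(z)-H(y)\le\frac{5nr}{aL}\le CC_0\Big(\frac1{\log m}+\delta^{\nu-a}\Big)H(y).$$
Choose $\delta$ so that the right side is at most $c_1H(y)/2$ for large $m$. Then (15) gives $v(y)\le\big((1-c_1/2)A+C\big)H(y)$. For $|y|>\delta L$, (16) gives $v(y)\le CH(y)$. Thus $A\le(1-c_1/2)A+C$, so $A$ is bounded independently of $q$ and $m$. ∎

## Appendix D: Proofs of Section 5

### D.1 Proof of Lemma 10

For $b\le1$, we have $p_b(y)\le C(1+|y|)^{-1-\nu}$ uniformly in $b$. Since $p_b\to p$ almost everywhere as $b\to0$, dominated convergence gives $h(X+bN)\to h(X)$.

Let $\widehat p$ be the density of $U+bN$. Then
$$h(U+bN)=-\int\widehat p\log p_b-\int\widehat p\log(\widehat p/p_b).$$
The first term is an average of $m$ i.i.d. variables. It has mean $h(X+bN)$ and variance at most $m^{-1}\int p_b\log^2p_b\le C/m$.

The last integral is nonnegative. At each point, $\widehat p$ has mean $p_b$ and second moment at most $p_b^2+p_b/(mb)$. By Jensen's inequality, the mean of the integral is at most
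$$\int p_b\log\Big(1+\frac1{mbp_b}\Big)\le\frac{(mb)^{-\eta}}\eta\int p_b^{1-\eta}\le C(mb)^{-\eta}$$
for a small fixed $\eta>0$. This tends to $0$ both for fixed $b$ and for $b=\beta$. ∎

### D.2 Proof of Lemma 11

Let $q$ be admissible at noise level $b$. Put $\tilde q(x)=\mathbb E[q(x+bN)]$, which lies in $\mathscr P_n$. Let $a_j=\|q(X_j+bN)\|_2$, so that $\sum_ja_j^2\le m$. Gaussian integration by parts gives
$$e_j:=\mathbb E[Nq(X_j+bN)]=b\,\tilde q'(X_j).$$
Both $|e_j|$ and $|\tilde q(X_j)|$ are at most $a_j$, and $\mathbb E[Nq(U+bN)]=m^{-1}\sum_je_j$.

*First bound.* We may assume that $\tilde q$ is not constant. Let $\xi_l$ be the real parts of its zeros. Its logarithmic derivative gives $|e_j|\le a_j\min\big(1,\sum_lb/|X_j-\xi_l|\big)$. By the Cauchy–Schwarz inequality,
$$\psi_n(U,b)\le\frac nm\,\sup_{\xi\in\mathbb R}\ \sum_{j=1}^m\min\Big(1,\frac b{|X_j-\xi|}\Big).$$
Since $p$ is bounded, Chernoff and union bounds show that w.h.p. every interval of length $\beta$ contains at most $Cm^{1/4}$ samples. Also w.h.p., the samples are at least $m^{-3}$ apart. The supremum is then at most $Cm^{1/4}\log m$ for $b\le\beta$, and at most $3$ for $b\le m^{-4}$. With $\beta_0=m^{-1}(64e)^{-n}$, we obtain
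$$\int_{\beta_0}^\beta\psi_n(U,b)\frac{db}b\le o(1)+\frac{Cn^2}m.$$

*Second bound.* Apply Lemma 13 with $K=n+1$, $\lambda=2$ and $I=[R,2R]$, where $R=c(m/n)^{1/\nu}$ and $c$ is small. W.h.p., $I$ contains $n+1$ samples at mutual distances at least $R/(8n)$. At these samples $|\tilde q|\le\sqrt m$. On $D(X_j,1)$, Lagrange interpolation gives
$$|\tilde q|\le\sqrt m\sum_{l=0}^n\frac{(|X_j|+3R)^n(8n/R)^n}{l!\,(n-l)!}\le A_j:=\sqrt m\,\big(64e\max(1,|X_j|/R)\big)^n.$$
Hence $|e_j|\le bA_j$ by Cauchy's estimate. Split $\sum_je_j$ according to whether $bA_j>1$, and apply the Cauchy–Schwarz inequality to each part. This yields
$$\psi_n(U,b)\le\frac2m\sum_j\min(1,b^2A_j^2).$$
Since $\min(1,x)\le2x/(1+x)$, it follows that
$$\int_0^{\beta_0}\psi_n(U,b)\frac{db}b\le\frac2m\sum_j\log(1+\beta_0^2A_j^2)\le\frac2m+\frac{4n}m\sum_j\log^+\frac{|X_j|}R.$$
The last term has mean $O(nR^{-\nu})=O(n^2/m)$. ∎

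### D.3 Proof of Lemma 12

We construct a polynomial that recovers the noise at a set of order $n$ samples.

*Step 1: choice of samples.* Put $k=\lfloor(n-1)/2\rfloor$, $R=C_2(m/k)^{1/\nu}$, $y_j=X_j/R$, and $O=\{j:|y_j|>1\}$. For $|y|>1$, define
$$d(y)=12\lceil\log_2(2|y|)\rceil,\qquad \xi(x,y)=d(y)\Big(1+\log^+\frac{2|y|}{|x-y|}\Big).$$
On $|y|>1$, the density of $y_j$ is comparable to $R^{-\nu}|y|^{-1-\nu}$. For a large fixed $C_2$, therefore,
$$\mathbb E\big[\xi(x,y_j)^2;\,j\in O\big]\le\frac k{12m}\qquad\text{for all }x\in[2,4].$$

Let $\mathcal A$ be the set of indices $i$ with $y_i\in[2,4]$ and $\sum_{j\in O\setminus\{i\}}\xi(y_i,y_j)\le k/6$. Given $y_i\in[2,4]$, this sum has mean and variance at most $k/12$. It exceeds $k/6$ with probability at most $12/k$. The number of $y_i$ in $[2,4]$ is binomial with mean comparable to $k$. Hence $|\mathcal A|\ge ck$ w.h.p. Also w.h.p., $\max_j|y_j|\le m^{2/\nu}$.

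*Step 2: one polynomial for each chosen sample.* For $i\in\mathcal A$, let
$$\Phi_i(z)=\Big(\frac z{y_i}\Big)^k\prod_{j\in O\setminus\{i\}}\Big(\frac{z-y_j}{y_i-y_j}\Big)^{d(y_j)}.$$
Its degree is at most $2k$. For $j\in O$, we have $|z-y_j|\le2|y_j|\max(1,|z|)\min(1,|z-y_j|)$. Since $e^{1/6}\le2^{1/4}$, the definition of $\mathcal A$ gives
$$|\Phi_i(z)|\le2^{-3k/4}\max(1,|z|)^{2k}\prod_{j\in O\setminus\{i\}}\min(1,|z-y_j|)^{d(y_j)}.$$

Let $D_j=D(y_j,2^{-k/6})$. For $j\ne i$, we have $|\Phi_i|\le2\cdot2^{-3k/4}$ on $D_j$. For $j\notin O$ this is immediate, and for $j\in O$ it follows from $(2|y_j|)^{2k}\le2^{kd(y_j)/6}$.

The definition of $\mathcal A$ also gives $|y_i-y_j|\ge e^{-k/72}\ge2^{-k/48}$ for $j\in O\setminus\{i\}$. On $D_i$, every linear factor of $\Phi_i$ is therefore within $2^{-k/8}$ of $1$. So $|\Phi_i-1|\le2^{-k/10}$ on $D_i$ for large $m$.

*Step 3: recovery of the noise.* For $\tau\in[2^{-k/2},2^{-k/4}]$, let
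$$q(z)=\tau^{-1}\sum_{i\in\mathcal A}(z-y_i)\Phi_i(z)\in\mathscr P_n.$$
By Step 2, $q(z)$ differs from $1_{\{j\in\mathcal A\}}(z-y_j)/\tau$ by at most $2^{-k/20}$ on $D(y_j,2\tau\sqrt n)\subset D_j$.

For any $g\in\mathscr P_n$, Cauchy's estimates and $\|N^l\|_2\le l^{l/2}$ give
$$\|g(y+\tau N)\|_2\le2\max_{D(y,2\tau\sqrt n)}|g|.$$
Let $\mathcal E$ be the event that $U$ is a sample indexed by $\mathcal A$. Then $\|q(U/R+\tau N)-N1_{\mathcal E}\|_2\le2\cdot2^{-k/20}$. Since $k\ge cm^{1/3}$, it follows that $\psi_n(U,R\tau)\ge|\mathcal A|/(2m)$ for large $m$. All these noise levels $R\tau$ lie below $\beta$, so
$$W_m\ge\frac{k\log2}4\cdot\frac{|\mathcal A|}{2m}\ge\frac{cn^2}m.\qquad∎$$
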